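# Faithful Graph-Based Kernels for Gaussian Processes over Planar Road Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The relational Gaussian process of Chen et al. (2012) measures the distance between road segments by the cheapest directed route, where each turn costs the Manhattan distance between feature vectors. This paper determines how closely a valid kernel can follow that distance when the street map is planar. With $n$ segments, arbitrary one-way streets and arbitrarily many features, the worst-case error in length-scale is a factor of $\Theta(\sqrt{\log n})$ for the squared exponential profile and $\Theta(2^{\log^* n})$ for the exponential profile, where $\log^*$ is the iterated logarithm. The general bound previously available for both was $O(\log n)$. The first result is a common extension of the optimal Euclidean embedding theorems for planar graphs and for subsets of $\ell_1$. The second shows that embedding the square root of the distance yields an almost faithful kernel, although a constant factor is impossible. Both rest on a randomized rule by which each segment labels itself, in such a way that nearby segments tend to agree.

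## 1 Introduction

A Gaussian process (GP) predicts the traffic on an unobserved road segment from the segments that its kernel regards as nearby. Chen et al. (2012) proposed a notion of nearness that uses both the layout of the streets and their attributes. A vehicle passing from one segment to the next pays the Manhattan distance between their features, and the distance between two segments is the cost of the cheapest legal route. Inserting this distance into a kernel need not give a positive semidefinite matrix, so they first embed it in Euclidean space by multi-dimensional scaling. Their data fusion and active sensing algorithms inherit whatever error this embedding makes.

How closely, then, can any valid kernel follow this distance? On an arbitrary street map with $n$ segments, the worst-case error is a factor of $\Theta(\log n)$ (Bourgain, 1985; Linial et al., 1995). The bad examples are expanders, whereas streets lie on the ground. Three lines of work bear on the planar case.

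**Valid kernels on networks.** Standard correlation functions of the shortest path distance are often invalid. Anderes et al. (2020) restore validity by using the resistance metric instead. Bolin and Simas (2026) introduce further metrics for this purpose, and Bolin et al. (2026) construct processes directly on directed metric graphs. A substitute distance can be far from the original one: parallel routes can make resistance polynomially smaller than route length. We keep the route cost as the target and ask for the least error that validity forces.

**Embedding of road distances.** Euclidean distortion $O(\sqrt{\log n})$ is achievable for undirected planar graphs (Klein et al., 1993; Rao, 1999) and for subsets of $\ell_1$ (Chang et al., 2025). Road distances include both classes and belong to neither. The road network itself need not be planar, and two roads that cross can be far apart because the turn between them is expensive. Polylogarithmic embeddings of planar digraphs (Kawarabayashi and Sidiropoulos, 2021) do not allow turn costs. To our knowledge, Bourgain's $O(\log n)$ was the best bound covering these distances.

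**Stable selection.** Choosing a near-optimal point of a quasi-concave function, with little sensitivity to perturbations, is a basic problem in differential privacy (Beimel et al., 2013; Bun et al., 2015). Cohen et al. (2023) showed that its error on $N$ points is $\widetilde\Theta(2^{\log^* N})$. We show that this one-dimensional problem governs planar road networks, by reductions in both directions. Our Lemmas 2 and 3 adapt the recursions of that literature to the notions of stability needed here.

The contributions of this paper are:

- Determining the optimal error of the exponential and squared exponential profiles over planar road networks, up to absolute constants (Section 2);
- Developing a stable labeling rule for functions with connected sublevel sets on a planar graph (Section 3), and building kernels from it (Section 4);
- Constructing planar road networks on which no valid kernel separates near pairs from far pairs within a constant ratio of distances (Section 5).

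## 2 Faithful Graph-Based Kernels

### 2.1 Road Distance

**Definition 1 (Planar Road Network).** A *street map* is a finite, strongly connected directed multigraph whose vertices are junctions and whose arcs form a set $V$ of $n$ road segments. Let $H$ be its underlying undirected graph. Each segment $s$ has a standardized feature vector $f(s)\in\mathbb R^p$. The *road network* $G$ has

- vertex set $V$, and
- an edge $(s,s')$ of weight $\|f(s)-f(s')\|_1$ whenever $s$ ends where $s'$ starts.

We call $G$ a *planar road network* if $H$ is planar.

Let $d$ be the shortest path distance in $G$. By the triangle inequality, $d(s,s')\ge\|f(s)-f(s')\|_1$. The *road distance* is the pseudometric
$$\rho(s,s')\triangleq\tfrac12\big(d(s,s')+d(s',s)\big).$$
This is the distance that the multi-dimensional scaling of Chen et al. actually fits, because every embedding $g$ satisfies
$$\sum_{s,s'}\big(d(s,s')-\|g(s)-g(s')\|\big)^2=\sum_{s,s'}\big(\rho(s,s')-\|g(s)-g(s')\|\big)^2+\sum_{s,s'}\big(d(s,s')-\rho(s,s')\big)^2 .$$

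A *two-way segment* is a pair of opposite segments with equal features. Two-way dead ends at a single junction realize any finite subset of $\ell_1$. Any weighted planar graph is realized with $p=1$, by replacing each edge of length $w$ with three consecutive two-way segments of features $0,\ w/2,\ 0$.

*Remark.* Chen et al. standardize each feature by its range. Our upper bounds hold for every $f$. In our lower bounds, a dead end with extreme feature values can be attached to equalize the ranges. It creates no shortcut, and standardization then only rescales $\rho$.

### 2.2 Length-Scale Distortion

A kernel is *valid* if it is symmetric and positive semidefinite.

**Definition 2 (Length-Scale Distortion).** For $\alpha\in\{1,2\}$, let $D_\alpha(G)$ be the least $D\ge1$ such that, for every length-scale $\ell>0$, some valid kernel $k$ satisfies
$$\exp\big(-(D\rho(s,s')/\ell)^\alpha\big)\le k(s,s')\le\exp\big(-(\rho(s,s')/\ell)^\alpha\big)\qquad\text{for all }s,s'\in V.$$

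Equivalently, $D_\alpha(G)$ is the least $D\ge 1$ for which some Euclidean embedding $g$ satisfies
$$\rho(s,s')^\alpha\le\|g(s)-g(s')\|^2\le\big(D\rho(s,s')\big)^\alpha. \tag{1}$$
Given $g$, take $k(s,s')=\exp(-\|g(s)-g(s')\|^2/\ell^\alpha)$. Conversely, $\ell^\alpha(1-k)$ is a squared Euclidean distance, and any limit point as $\ell\to\infty$ gives (1).

Let $\log^*n$ be the number of applications of $\log_2$ needed to bring $n$ down to at most $1$.

**Theorem 1 (Faithfulness Guarantee).** *Over planar road networks $G$ with at most $n$ segments and any number $p$ of features:*

**A.** *The largest value of $D_1(G)$ is $\Theta(2^{\log^*n})$.*

**B.** *The largest value of $D_2(G)$ is $\Theta(\sqrt{\log n})$.*

**C.** *$D_1(G)=O(p)$, independently of $n$.*

The upper bounds are proved in Section 4 and Appendices C and D, and the lower bounds in Section 5 and Appendix E. The theorem has two practical implications.

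*Remark 1.* The kernel attaining part A is still a squared exponential kernel of embedded points. The only change is that the embedding fits $\sqrt\rho$ instead of $\rho$. The same embedding serves every completely monotone profile $\varphi$, including the Matérn profiles of smoothness at most $1/2$. By Schoenberg (1938), $\varphi(\|g(s)-g(s')\|^2)$ is valid, and by (1) it lies between $\varphi(D\rho)$ and $\varphi(\rho)$.

*Remark 2.* The constraints (1) are linear in the Gram matrix of $g$. A near-optimal $g$ can therefore be computed in polynomial time by semidefinite programming (Linial et al., 1995). Our guarantees apply to that embedding, and are not claimed for the least-squares one.

## 3 Stable Labeling of Road Segments

Features distinguish some pairs of distant segments. The remaining pairs have similar features but no cheap round trip between them. For such a pair, the regions that the two segments can reach cheaply must be disjoint parts of the map. We will have each segment draw a random label from its own region, so that similar regions tend to draw the same label and disjoint regions never do.

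**Definition 3 (Basin).** A *basin* is a function $h$ on the vertices of $H$ with minimum $0$ such that $\{h\le t\}$ is connected for every $t\ge0$. The *separation* of two basins is
$$\sigma(h,h')\triangleq\min_u\max\{h(u),h'(u)\}.$$

For a segment $s$ and a junction $u$, let $c_s(u)$ be half the least weight of a closed walk in $G$, with at least one edge, that contains $s$ and a segment ending at $u$. Put
$$\gamma_s\triangleq\min_u c_s(u),\qquad h_s\triangleq c_s-\gamma_s .$$
For $s\ne s'$, let $\rho_0(s,s')\triangleq\|f(s)-f(s')\|_1+2\gamma_s+2\gamma_{s'}$, and let $\rho_0(s,s)\triangleq0$. Thus $\rho_0$ is the $\ell_1$ distance between the vectors $(f(s),2\gamma_se_s)$, where the $e_s$ are standard basis vectors.

**Lemma 1.** *Each $h_s$ is a basin, and for all $s,s'$,*
$$\|h_s-h_{s'}\|_\infty\le2\rho(s,s'),\qquad\rho_0(s,s')\le5\rho(s,s'),\qquad\rho(s,s')\le\rho_0(s,s')+4\sigma(h_s,h_{s'}).$$

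The proof is in Appendix A. From now on, distances between functions and diameters of sets of functions refer to $\|\cdot\|_\infty$.

**Definition 4 (Stable Rule).** A *rule* assigns to each function $h$ in a family a distribution $\nu_h$ on a finite set of outcomes. It is *$L$-stable* if
$$\|\sqrt{\nu_h}-\sqrt{\nu_{h'}}\|_2\le L\|h-h'\|_\infty .$$

We first need a stable rule on a line. A *valley* is a function from a finite ordered set to $[0,1]$ that has minimum $0$ and whose sublevel sets are intervals.

**Lemma 2.** *If a family of valleys on a common domain is a union of $N$ sets of diameter at most $1/2$, then it has an $O(2^{\log^*N})$-stable rule that, given $Q$, always returns a point $q$ with $Q(q)<1$.*

Algorithm 1 uses this rule to grow a connected *wall* toward a basin. The wall should touch the outskirts of the basin and miss its core. The algorithm then deletes the wall and repeats. The *label* of the basin is the full sequence of reports.

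---

**Algorithm 1: Label$(h,r)$**

Set $h\leftarrow\min\{10h/r,\,10\}$ and $X\leftarrow\emptyset$. For $i=1,2,3,4$:

1. Report the component $C$ of $H-X$ that contains the zeros of $h$.
2. Order $C$ as $v_1,\dots,v_m$ so that every prefix is connected and, if $i>1$, $v_1$ is adjacent to $S_1$. The order depends only on the reports so far.
3. For $v\in C$, let $h^X(v)$ be the minimum, over paths in $C$ from a zero of $h$ to $v$, of the largest value of $h$ on the path.
4. Let $M(0)=10$ and $M(q)=\min_{j\le q}h^X(v_j)$. Report the index $q$ that Lemma 2 selects for the valley
$$Q(q)=\min\big\{1,\ \operatorname{dist}\big(2i,\,[M(q),M(q-1)]\big)\big\}.$$
5. Let $\omega$ be $h^X(v_q)-2i-1$, clipped to $[0,1]$. With probability $\cos^2(\pi\omega/2)$, report "stop" and halt.
6. Set $S_i\leftarrow\{v_1,\dots,v_q\}$ and $X\leftarrow X\cup S_i$.

---

**Theorem 2 (Labeling Guarantee).** *Let $H$ be connected and planar, and let $r>0$. Let a family of basins on $H$ be a union of $N$ sets of diameter at most $r/20$.*

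**A.** *Two basins with $\sigma(h,h')\ge r$ have no possible label in common.*

**B.** *Algorithm 1 is $O(2^{\log^*N}/r)$-stable on this family.*

Lemma 2 and Theorem 2 are proved in Appendix B. Part A follows the strategy of Klein et al. (1993), in which a failure to separate produces a forbidden minor. Their cuts are level sets of one fixed graph distance. Here segments with different features see different distances on the same map, and stable selection is what lets nearby segments agree on a wall.

*Remark.* Planarity is used only to exclude a $K_{3,3}$ minor. With $t+1$ rounds and $10$ replaced by $2t+4$, the proof applies to maps without a $K_{3,t}$ minor, with constants depending on $t$. So the upper bounds in Theorems 1A and 1B extend to maps with a bounded number of overpasses.

## 4 Kernel Construction

We combine the labels over all scales, in the manner of Assouad (1983). For each $r\in2^{\mathbb Z}$, apply Theorem 2 to $\{h_s\}_{s\in V}$ with $N=n$. Let $\Phi_r(s)$ be the vector of square roots of the label probabilities of $h_s$. By Lemma 1, there is $L=O(2^{\log^*n})$ such that
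$$\|\Phi_r(s)-\Phi_r(s')\|^2\le\min\{2,\ (L\rho(s,s')/r)^2\}. \tag{2}$$
The left side equals $2$ whenever $r\le\sigma(h_s,h_{s'})$. Define
$$\psi(s,s')\triangleq\rho_0(s,s')+\sum_{r\in2^{\mathbb Z}}4r\,\|\Phi_r(s)-\Phi_r(s')\|^2 .$$
Every $\ell_1$ distance is a squared Euclidean distance, so $\psi$ is one too.

If $\sigma=\sigma(h_s,h_{s'})$ is positive, the scale $r\in(\sigma/2,\sigma]$ contributes at least $4\sigma$. Hence $\psi\ge\rho$ by Lemma 1. Splitting the sum at $r=L\rho(s,s')$ and using (2) gives two geometric series, so $\psi=O(L)\rho$. This is (1) with $\alpha=1$, and it proves the upper bound in Theorem 1A.

Theorem 1B requires removing the factor $2^{\log^*n}$ altogether. To do so, Appendix C applies Theorem 2 locally, with $N$ determined by how fast balls grow near the scale in question. Fast growth makes labeling slightly less stable, but it also earns that scale a much larger weight in the embedding. Theorem 1C follows from a separate argument in Appendix D.

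## 5 Limits of Valid Kernels

The lower bound in Theorem 1B holds already for $p=1$. Road distances include all planar graph metrics, and some of these require Euclidean distortion $\Omega(\sqrt{\log n})$ (Newman and Rabinovich, 2003).

The lower bound in Theorem 1A needs a new example, since $D_1$ is bounded both for planar graph metrics and for subsets of $\ell_1$. The example does not depend on the choice of profile.

**Theorem 3.** *For every integer $i\ge0$, there is a planar road network with $\log^*n\le i+O(1)$ on which no valid kernel with unit diagonal satisfies both*
$$k(s,s')\ge0.99\ \text{ whenever }\rho(s,s')\le1,\qquad k(s,s')\le\tfrac12\ \text{ whenever }\rho(s,s')\ge2^i .$$

The proof is in Appendix E. If this network had $D_1\le2^i/100$, then the kernel of Definition 2 with $\ell=100D_1$ would satisfy both conditions. So $D_1>2^i/100$. Taking the largest $i$ whose network has at most $n$ segments completes the proof of Theorem 1A.

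*Remark.* Planar road distances therefore have unbounded $\ell_1$ distortion, and they do not even embed coarsely into Hilbert space with uniform bounds. In contrast, a recent preprint gives constant $\ell_1$ distortion for ordinary planar graph metrics (OpenAI, 2026). Our obstruction is akin to the relative expanders of Arzhantseva and Tessera (2015), which are also assembled from embeddable pieces.

## 6 Conclusion

This paper determines, up to absolute constants, how faithfully exponential and squared exponential kernels can follow the directed, feature-weighted distance on a planar street map. Fitting the distance itself can cost a factor of order $\sqrt{\log n}$. Fitting its square root costs only $O(2^{\log^*n})$, and this is optimal.

Two questions remain open. The worst value of $D_1$ as a function of $p$ alone lies between $\Omega(2^{\log^*p})$, by the networks of Appendix E, and $O(p)$, by Theorem 1C. Also, our guarantees concern fidelity to the road distance, and their effect on prediction from real traffic data has not been tested.

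## A Proof of Lemma 1

Take a closed walk attaining $c_s(u)$. The junctions it visits form a connected set that contains the end of $s$, and each of them has $c_s\le c_s(u)$. Hence $h_s$ is a basin.

The inequalities are trivial for $s=s'$, so let $s\ne s'$ and write $\rho=\rho(s,s')$. The cheapest round trip between $s$ and $s'$ is a closed walk of weight $2\rho$. Thus $\gamma_s,\gamma_{s'}\le\rho$, which gives $\rho_0\le5\rho$. Splicing this round trip into other closed walks gives $\|c_s-c_{s'}\|_\infty\le\rho$, and so $\|h_s-h_{s'}\|_\infty\le2\rho$.

Fix a junction $u$. Let a walk attaining $c_s(u)$ enter $u$ along segment $a$ and leave along $b$, so that $d(s,a)+d(b,s)\le2c_s(u)$. Define $a',b'$ likewise for $s'$. Turning from $a$ onto $b'$ gives
$$d(s,s')\le d(s,a)+\|f(a)-f(b')\|_1+d(b',s')\le2d(s,a)+\|f(s)-f(s')\|_1+2d(b',s').$$
Averaging this with the corresponding bound on $d(s',s)$ yields
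$$\rho(s,s')\le\|f(s)-f(s')\|_1+2c_s(u)+2c_{s'}(u). \tag{3}$$
Choosing $u$ to attain $\sigma(h_s,h_{s'})$ gives the last inequality. ∎

## B Proofs of Lemma 2 and Theorem 2

We use three properties of stable rules.

- **Forgetting.** Discarding part of the outcome preserves $L$-stability, by the triangle inequality.
- **Composition.** Follow an $L$-stable rule by a second rule that depends on the first outcome. Suppose that each second rule is $L'$-stable on the inputs for which that outcome is possible. Then the pair of outcomes is $(L+L')$-stable. This follows by summing, over first outcomes, the identity $\|xu-x'u'\|^2=(x-x')^2+xx'\|u-u'\|^2$ for unit vectors $u,u'$, and using $\sum xx'\le1$.
- **Normalization.** If a nonnegative vector $w(h)$ is $L$-Lipschitz into $\ell_2$ and has norm at least $\eta$, then sampling proportionally to $w^2$ is $(L/\eta)$-stable. This holds because projection onto a ball is $1$-Lipschitz.

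### B.1 Proof of Lemma 2

Let $m_0=2$ and $m_{i+1}=2^{m_i}-1$. We construct a $\Lambda_i$-stable rule for all valleys on $m_i$ points, with $\Lambda_i=O(2^i)$. For $i=0$, the weights $1-Q(q)$ give $\Lambda_0=\sqrt2$.

Let $m=m_i$ and $\eta=2^{-i/2}/4$, and let $Q$ be a valley on $\{1,\dots,2^m-1\}$. Put $M(j)=\min\{Q(q):2^j\text{ divides }q\}$ for $0\le j<m$, and $M(m)=1$. Then $M$ is nondecreasing from $0$ to $1$. So
$$Q'(j)=\min\Big\{1,\ \frac{\operatorname{dist}(1/2,\,[M(j),M(j+1)])}{1/2-\eta}\Big\},\qquad0\le j<m,$$
is a valley on $m$ points, and $Q\mapsto Q'$ is $2/(1-2\eta)$-Lipschitz. The previous rule, applied to $Q'$, returns $j$ with
$$M(j)<1-\eta,\qquad M(j+1)>\eta. \tag{4}$$
Given $j$, assign to each multiple $q$ of $2^j$ in the domain the weight
$$w(q)=\max\Big\{0,\ \min\Big\{1-Q(q),\ \eta-\min_{|q'-q|<2^j}Q(q')\Big\}\Big\}.$$
A positive weight implies $Q(q)<1$.

By (4), the interval $\{Q<\eta\}$ contains no multiple of $2^{j+1}$, so at most three weights are positive. Hence $w$ is $\sqrt6$-Lipschitz on the valleys satisfying (4).

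Also by (4), the interval $\{Q<1-\eta\}$ contains both a zero of $Q$ and a multiple of $2^j$. It therefore contains such a multiple at distance less than $2^j$ from the zero, and this multiple has weight $\eta$.

Sampling $q$ proportionally to $w^2$ and forgetting $j$ gives
$$\Lambda_{i+1}\le\frac{2\Lambda_i}{1-2\eta}+\frac{\sqrt6}{\eta},\qquad\text{that is,}\qquad\frac{\Lambda_{i+1}}{2^{i+1}}\le\frac{\Lambda_i/2^i}{1-2^{-i/2-1}}+2\sqrt6\cdot2^{-i/2}.$$
Since $\sum_i2^{-i/2}$ converges, $\Lambda_i/2^i$ is bounded. The numbers $m_i$ exceed a tower of $i$ twos, and a valley can be padded with ones. So valleys on at most $N$ points have an $O(2^{\log^*N})$-stable rule.

For the family in the lemma, choose a zero of one member of each of the $N$ sets. Every $Q$ in the family is at most $1/2$ at one of these points. Restricted to them, $\max\{0,2Q-1\}$ is a valley, and it is below $1$ exactly where $Q$ is. Apply the rule to this valley. ∎

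### B.2 Proof of Theorem 2A

Throughout, $h$ denotes the rescaled and truncated basin. We claim that after $i$ completed rounds there is a connected set $A_i$ such that
$$\{h\le1\}\subseteq A_i\subseteq\{h\le2i+1\},\qquad A_i\text{ is disjoint from, and adjacent to, each of }S_1,\dots,S_i. \tag{5}$$
Take $A_0=\{h\le1\}$. In round $i$, the set $A_{i-1}$ shows that $C$ is well defined and that the order in step 2 exists. It also gives $h^X\le2i-1$ on $A_{i-1}$.

Since $M$ is nonincreasing from $10$ to $0$, the function $Q$ is a valley. The selected index satisfies $M(q)<2i+1$ and $M(q-1)>2i-1$. If the algorithm continues, then $h^X(v_q)>2i+1$. This forces $M(q)=M(q-1)$, and so
$$2i-1<\min_{S_i}h^X<2i+1 .$$
By the first inequality, $S_i$ misses $A_{i-1}$. By the second, some path in $C$ leads from a zero of $h$ to $S_i$ with $h<2i+1$ throughout. Add to $A_{i-1}$ the part of this path before it first meets $S_i$. The resulting set $A_i$ satisfies (5).

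Suppose that $h$ and $h'$ have a possible label in common. If it ends with "stop" in round $i$, then both functions are below $2i+2\le10$ at $v_q$.

Otherwise, they share four disjoint connected walls, and each of $S_2,S_3,S_4$ is adjacent to $S_1$. If their sets $A_4$ and $A_4'$ were disjoint, then
$$\{A_4,\ A_4',\ S_1\}\quad\text{and}\quad\{S_2,\ S_3,\ S_4\}$$
would be the branch sets of a $K_{3,3}$ minor of $H$. So $A_4$ and $A_4'$ meet, at a vertex where both functions are at most $9$.

In either case, the original basins have separation less than $r$. ∎

### B.3 Proof of Theorem 2B

Consider two basins that can both produce the same reports before round $i$, and let $\delta=\|h-h'\|_\infty$. By (5), both exceed $1$ on $X$.

Suppose that $\delta\le1$. The zeros of $h$ lie in $\{h'\le\delta\}$, which is connected, avoids $X$ and contains the zeros of $h'$. So the two basins report the same $C$. Prefixing a path inside this set to an optimal path for $h$ gives $h'^X\le h^X+\delta$. By symmetry, $\|h^X-h'^X\|_\infty\le\delta$.

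It follows that step 1 is $\sqrt2$-stable. Given $C$, both $Q$ and, for fixed $q$, $\omega$ are $1$-Lipschitz functions of $h$. (For $\delta>1$, this holds because they take values in $[0,1]$.) The valleys arising from a given sequence of reports are thus a union of $N$ sets of diameter at most $1/2$. So step 4 is $O(2^{\log^*N})$-stable by Lemma 2, and step 5 is $(\pi/2)$-stable.

Composing these at most twelve steps and undoing the rescaling proves the claim. ∎

## C Proof of the Upper Bound in Theorem 1B

Keep one segment from each class at mutual distance zero, so that $\rho$ is a metric on $V$. Let $B(s,t)$ denote a closed ball. We use two published results.

- Every $n$-point subset of $\ell_1$ embeds into Euclidean space with distortion $O(\sqrt{\log n})$ (Chang et al., 2025).
- For every $\Delta>0$, a finite metric space has a random partition into sets of diameter at most $\Delta$ such that, for all $s$ and $0<t\le\Delta/8$, the ball $B(s,t)$ lies in one part with probability at least $(|B(s,\Delta/8)|/|B(s,\Delta)|)^{16t/\Delta}$ (Mendel and Naor, 2007, Lemma 3.1).

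The first result, applied to $\rho_0$, gives an $O(\sqrt{\log n})$-Lipschitz map that separates by $\rho/2$ every pair with $\rho_0\ge\rho/2$. By Lemma 1, all other pairs have $\sigma(h_s,h_{s'})\ge\rho(s,s')/8$. It suffices to construct an $O(\sqrt{\log n})$-Lipschitz map $g$ that separates these pairs by $\Omega(\rho)$, and then to concatenate the two maps.

**One scale.** Let $a=2^{-8}$, $r\in2^{\mathbb Z}$ and $T\in\{32,64,\dots\}$. Call $s$ *$(r,T)$-good* if
$$|B(s,2Tr)|\le2^T|B(s,ar)|.$$
Take the random partition with $\Delta=Tr$. For a good $s$, the ball $B(s,r)$ lies in one part with probability at least $2^{-16}$.

For a part $P$, let $P^*$ consist of its points within distance $ar$ of a good point of $P$. Choose a maximal set of good points of $P$ that are pairwise more than $2ar$ apart. Their balls of radius $ar$ are disjoint, and all lie within $2Tr$ of each chosen point. Goodness of the point with the smallest ball shows that at most $2^T$ points were chosen.

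Thus $P^*$ is covered by $2^T$ balls of radius $3ar$. The basins of each such ball have diameter at most $12ar<r/20$. Theorem 2 gives unit vectors $\Phi_P(s)$ for $s\in P^*$, and we place different parts in orthogonal spaces. Define
$$\Psi_{r,T}(s)=\min\{ar,\ \rho(s,V\setminus P^*)\}\,\Phi_P(s)\qquad(s\in P^*),$$
and let $\Psi_{r,T}$ vanish at points that lie in no $P^*$. Regard $\Psi_{r,T}(s)$ as a vector in $L_2$ of the random partition. Then:

1. $\|\Psi_{r,T}(s)\|\le ar$ for all $s$, and $\|\Psi_{r,T}(s)\|\ge2^{-8}ar$ for good $s$.
2. $\Psi_{r,T}(s)\perp\Psi_{r,T}(s')$ whenever $\sigma(h_s,h_{s'})\ge r$.
3. $\Psi_{r,T}$ is $O(2^{\log^*T})$-Lipschitz. For two points of the same $P^*$, this follows from Theorem 2B. For any other pair, both vectors have norm at most $\rho(s,s')$.

**Combining the scales.** We use the weighting by ball sizes of Krauthgamer et al. (2005) and Lee (2005). For integers $0\le t\le\log_2n$, let $\tau_t(s)$ be the least radius at which the ball about $s$ has at least $2^t$ points. This is a $1$-Lipschitz function of $s$. Let $\beta_T$ be a $(2/a)$-Lipschitz function with values in $[0,1]$ that equals $1$ on $[a,T]$ and $0$ outside $[a/2,2T]$. Set
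$$g(s)=\bigoplus_{T,\,t,\,r}T^{-1/2}\,\beta_T\big(\tau_t(s)/r\big)\,\Psi_{r,T}(s).$$
By properties 1 and 3, each summand is $O(T^{-1/2}2^{\log^*T})$-Lipschitz. For fixed $s,T,t$, only $O(\log T)$ scales give a nonzero summand. Since $T$ runs over powers of two,
$$\|g(s)-g(s')\|^2\le O(\log n)\,\rho(s,s')^2\sum_T\frac{4^{\log^*T}\log T}{T}=O(\log n)\,\rho(s,s')^2 .$$

Now let $s\ne s'$ satisfy $\sigma(h_s,h_{s'})\ge\rho(s,s')/8$. Choose $r$ with $8r\le\rho(s,s')<16r$, and name the pair so that $|B(s,ar)|\le|B(s',ar)|$. Let $T$ be the least value for which $s$ is $(r,T)$-good. Then
$$|B(s,Tr)|\ge2^{T/32}|B(s,ar)|.$$
For $T=32$, this holds because $B(s,32r)$ contains the two disjoint balls just compared. For larger $T$, it holds because $s$ is not $(r,T/2)$-good.

Hence at least $T/32$ integers $t$ satisfy $ar<\tau_t(s)\le Tr$. By properties 1 and 2, each contributes at least $T^{-1}2^{-16}a^2r^2$ to $\|g(s)-g(s')\|^2$. So $\|g(s)-g(s')\|=\Omega(\rho(s,s'))$. ∎

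## D Proof of Theorem 1C

Say that a set is *uncut* if it lies in one part of a partition. We use the following results, where $c\in(0,1]$ is an absolute constant.

- A finite subset of a $p$-dimensional normed space has, for each $r$, a random partition into sets of diameter at most $r$ in which each ball of radius $cr/p$ is uncut with probability at least $1/2$ (Gupta et al., 2003).
- The same holds for planar graph metrics, with radius $cr$ (Klein et al., 1993; Rao, 1999).
- The intersection graph of finitely many connected vertex sets of a planar graph has the same distances, up to absolute constant factors, as some planar graph on the same vertices (Davies, 2025, Theorem 1.1).

By the last two, such an intersection graph has a random partition into sets of diameter $O(1)$ in which each closed neighborhood is uncut with probability at least $1/2$.

Fix $r$. Make each segment with $\gamma_s>r$ a singleton. Such a segment is at distance more than $r$ from all others. Partition the remaining segments by their features, using the first result. Then refine each part using the intersection graph of the connected sets $\{c_s\le r\}$.

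Within a feature part, adjacent segments have $\rho\le5r$ by (3). Conversely, distinct segments with $\rho\le r$ are adjacent, as their round trip shows. So the final parts have diameter $O(r)$, and each ball of radius $cr/p$ is uncut with probability at least $1/4$.

For $s$ in part $P$, let $\Psi_r(s)=\min\{1,\ p\,\rho(s,V\setminus P)/(cr)\}\,e_P$, regarded as a vector in $L_2$ of the partition. Then
$$\|\Psi_r(s)-\Psi_r(s')\|^2\le2\min\{1,\ (p\rho(s,s')/(cr))^2\},$$
and the left side is at least $1/4$ once $\rho(s,s')/r$ exceeds an absolute constant. As in Section 4, $\sum_{r\in2^{\mathbb Z}}r\|\Psi_r(s)-\Psi_r(s')\|^2$ lies between $\Omega(\rho)$ and $O(p\rho)$. ∎

## E Proof of Theorem 3

We first show that a selection problem has no stable solution. We then build a road network on which a good kernel would solve it.

### E.1 Staircases

Let $\mathcal F(m,R)$ be the set of nonincreasing functions $F:\{0,\dots,m\}\to\{0,\dots,R\}$ with $F(0)=R$ and $F(m)=0$. For such a *staircase*, put
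$$j^-=\min\{j:F(j)<R\},\qquad j^+=\min\{j:F(j)=0\},\qquad I(F)=\{j^-,\dots,j^+\}.$$
Two staircases are *neighbors* if $\|F-F'\|_\infty\le1$.

In this appendix, let $m_0=32$, $b_i=2^{i+6}$ and $m_{i+1}=b_i^{m_i}$. Since $m_{i+1}\le2^{m_i^2}$, we have $4m_{i+1}^2\le2^{4m_i^2}$. Hence $\log^*m_i\le i+O(1)$.

**Lemma 3.** *Let each $F\in\mathcal F(m_i,2^i)$ be assigned a distribution $\nu_F$ on $\{1,\dots,m_i\}$ with $\nu_F(I(F))\ge\theta$. If the distributions of neighbors are within total variation distance $\varepsilon$, then $\theta-\varepsilon\le1/16$.*

*Proof.* We show by induction that $\theta-\varepsilon\le1/32+\sum_{l<i}1/b_l$.

For $i=0$, all staircases are neighbors. Any one of their distributions gives mass at most $1/32$ to some $j$, and some staircase has $I(F)=\{j\}$.

For the step, write $m=m_i$, $b=b_i$ and $R=2^i$, and suppose that distributions are given on $\mathcal F(b^m,2R)$. Identify $\{1,\dots,b^m\}$ with the words of $m$ digits in base $b$, in lexicographic order. For a word $z$, let $Z_j$ be the interval of words that share its first $j$ digits. For $0\le t\le b^m$, let $\lambda(t)$ be the least $j$ such that $t$ and $t+1$ are not both in $Z_j$. Given $F\in\mathcal F(m,R)$, define
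$$F^z(t)=\begin{cases}R+F(\lambda(t)),&t<z,\\ R-F(\lambda(t)),&t\ge z.\end{cases}$$
Then $F^z\in\mathcal F(b^m,2R)$, and for fixed $z$ the map $F\mapsto F^z$ takes neighbors to neighbors. It has two further properties:

- $I(F^z)\subseteq Z_{j^--1}$. Indeed, if this interval is $\{x_1,\dots,x_2\}$, then $F^z(x_1-1)=2R$ and $F^z(x_2)=0$.
- $F^z$ depends only on the first $j^+-1$ digits of $z$. Indeed, $F^z(t)=R$ whenever $t,t+1\in Z_{j^+-1}$, and those digits determine all other values.

Now, given $F$, draw $z$ uniformly and draw $x$ from $\nu_{F^z}$. Return the first position at which $x$ and $z$ differ, or $m$ if they are equal. By the first property, the result is at least $j^-$ with probability at least $\theta$. By the second, digit $j^+$ of $z$ is independent of $x$, so the result exceeds $j^+$ with probability at most $1/b$.

This defines distributions on $\mathcal F(m,R)$ with parameters $\theta-1/b$ and $\varepsilon$, and the induction hypothesis applies. ∎

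### E.2 The Road Network

Let $m=m_i$ and $R=2^i$. Let $\Gamma$ be the graph on $\mathcal F(m,R)$ that joins distinct neighbors. It is connected, since moving every value one step toward a target staircase preserves monotonicity.

The features come from the $\mathbb Z_2$-homology cover of $\Gamma$, a device used for embeddings by Arzhantseva et al. (2012). Fix a vertex $F_0$. Let $Y$ consist of the edge sets $y$ of $\Gamma$ whose odd-degree vertices form $\{F_0\}\triangle\{F\}$ for some $F$, and write $F_y$ for this $F$. Regard each $y$ as a $0/1$ vector. Every staircase occurs as some $F_y$. The set $y\triangle y'$ contains a path from $F_y$ to $F_{y'}$, so
$$\|F_y-F_{y'}\|_\infty\le\|y-y'\|_1. \tag{6}$$

Take a complete binary tree of depth $m$. Replace each tree edge from depth $j-1$ to depth $j$ by one road for every $y\in Y$. This road consists of three consecutive two-way segments with features
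$$(y,0),\quad(y,w/2),\quad(y,0),\qquad\text{where }w=F_y(j-1)-F_y(j).$$
The street map is planar, and $d=\rho$ because all segments are two-way. Since $\Gamma$ has at most $2^{m^2}$ vertices, both $\log^*n$ and $\log^*p$ are at most $i+O(1)$.

For a leaf $z\in\{0,1\}^m$, let $s_{y,z}$ be the segment that enters $z$ on road $y$. With $j^\pm$ referring to $F_y$, the following hold:

1. $\rho(s_{y,z},s_{y',z})=\|y-y'\|_1$.
2. $\rho(s_{y,z},s_{y,z'})=0$ if $z$ and $z'$ share their first $j^+$ bits.
3. $\rho(s_{y,z},s_{y,z'})\ge R$ if $z$ and $z'$ first differ at bit $j^-$.

The first two are immediate. For the third, give the three segments of road $y''$ between depths $j-1$ and $j$ the *heights* $F_{y''}(j-1)$, $(F_{y''}(j-1)+F_{y''}(j))/2$ and $F_{y''}(j)$. By (6), no turn changes the height by more than its weight. The segments $s_{y,z}$ and $s_{y,z'}$ have height $0$.

A route between them uses a segment $s''$, on some road $y''$, incident to their common ancestor at depth $j^--1$. Its height is $F_{y''}(j^--1)$. By (6),
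$$R=F_y(j^--1)\le F_{y''}(j^--1)+\|y-y''\|_1\le2\,d(s_{y,z},s'').$$
Likewise $R\le2\,d(s'',s_{y,z'})$. So the route has weight at least $R$.

### E.3 From a Kernel to a Selection Rule

Suppose that $k$ satisfies both conditions of Theorem 3. Write $k(s,s')=\langle g(s),g(s')\rangle$ with unit vectors $g(s)$. Regard $g_y:z\mapsto g(s_{y,z})$ as a unit vector in $L_2$ of a uniformly random leaf.

Let $E_j$ be the orthogonal projection that averages over the last $m-j$ bits. Define
$$\nu_y(1)=\|E_1g_y\|^2,\qquad\nu_y(j)=\|(E_j-E_{j-1})g_y\|^2\quad(2\le j\le m).$$
These projections are mutually orthogonal and sum to the identity, so $\nu_y$ is a probability distribution.

The quantity $\|E_jg_y\|^2$ is the mean of $k(s_{y,z},s_{y,z'})$ over random leaves that share their first $j$ bits and are otherwise independent. For $j=j^+$, it is at least $0.99$ by fact 2. For $j=j^--1$, the next bits differ with probability $1/2$, so it is at most $3/4$ by fact 3. Therefore
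$$\nu_y(I(F_y))\ge0.24 .$$

If $\|y-y'\|_1=1$, then $\|g_y-g_{y'}\|^2\le0.02$ by fact 1. The total variation distance between $\nu_y$ and $\nu_{y'}$ is then at most
$$\|\sqrt{\nu_y}-\sqrt{\nu_{y'}}\|_2\le\|g_y-g_{y'}\|<0.15 .$$

Finally, let $\nu_F$ be the average of $\nu_y$ over $\{y:F_y=F\}$. For distinct neighbors $F$ and $F'$, toggling the edge $FF'$ is a bijection between these sets that changes one coordinate. So the distributions $\nu_F$ satisfy the hypotheses of Lemma 3 with $\theta=0.24$ and $\varepsilon=0.15$. This is a contradiction, since $0.09>1/16$. ∎
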